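# Nested space-filling designs for categorical data with optimal approximation guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

A nested design lists the points of a space so that every prefix represents that space well. On the Boolean hypercube, Malherbe et al. (2024) showed that one greedy algorithm is within a factor 2 of the optimal covering and packing radii, and that another achieves half of the optimal gain in average covering. We construct a single sequence that improves on both in all sufficiently large dimensions $d$. At every size $n$, its covering radius is at most $\lceil(1+\varepsilon)\mathtt{CR}_n^*\rceil$, where $\mathtt{CR}_n^*$ is the optimum and $\varepsilon$ can be as small as $O(\sqrt{\log d/d})$. Its packing radius remains at least half of the optimum, and it achieves a fraction $\max\{4/5,\,1-O(1/\log n)\}$ of the optimal gain. The first $n$ points are computed deterministically in polynomial time for fixed $\varepsilon$, or by a randomized algorithm in time $n\cdot\mathrm{poly}(d)$. Neither the rounding nor the constant $1/2$ can be improved. Without rounding, we prove that nested designs attain the covering ratio $3/2$ in all large dimensions, and that this constant is best possible.

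## 1. Introduction

Training sets, hyperparameter searches and computer experiments all call for a few configurations that represent a much larger space. The budget is often unknown in advance, so points are chosen one after another and the design has to be good whenever the process stops. For categorical features, Malherbe et al. (2024) proposed two such procedures. Their farthest-point algorithm GIPPR satisfies
$$\mathtt{CR}(D_n)\le 2\,\mathtt{CR}_n^*,\qquad \mathtt{PR}(D_n)\ge \tfrac12\,\mathtt{PR}_n^* \tag{1}$$
for the covering and packing radii (their Theorem 4.3). Their algorithm GAC achieves half of the optimal gain in average covering (their Theorem 4.7). The stated worst-case costs of both are exponential in the dimension. In this paper we determine how far (1) can be improved. Our contributions are the following:

1. we show that no nested design has covering ratio below $3/2$ when $d=2^m-1\ge7$, and that any covering ratio below 2 rules out a packing ratio above $1/2$ (Section 3);
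2. we give an algorithm that replaces $2\,\mathtt{CR}_n^*$ in (1) by $\lceil(1+\varepsilon)\mathtt{CR}_n^*\rceil$, keeps the packing inequality, and is also asymptotically optimal for the gain in average covering (Theorem 4.2);
3. we implement it in polynomial time (Theorem 4.3);
4. we prove that the covering ratio $3/2$ is attained in every large dimension (Theorem 4.5).

**Related continuous works.** Incremental designs in Euclidean domains are studied by Nogales Gómez et al. (2021). Pronzato & Zhigljavsky (2021) proved that farthest-point insertion has the best uniformity constant among nested designs. Proposition 3.3 exploits the same conflict between packing and covering: a new point lies within the covering radius of the earlier ones.

**Related discrete works.** The factor 2 is due to Gonzalez (1985). Kozma (2026) showed that for nested solutions in general metric spaces it cannot be improved, even with unlimited computation. Any improvement must therefore use the geometry of the hypercube. For the gain, the general greedy guarantee is $1-1/e$ (Nemhauser et al., 1978).

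Coding theory provides strong results for one size at a time. At a fixed rate, linear codes approach the sphere-covering bound (Goblick, 1962; Cohen, 1983; Delsarte & Piret, 1986). Random linear codes do so too (Blinovsky, 1987), and they also approach the Gilbert–Varshamov distance. Ordentlich (2025) proved that at a fixed rate there are linear codes whose average covering is within an additive constant of the optimum. On the algorithmic side, Porat & Rothschild (2011) reach the Gilbert–Varshamov bound by conditional expectations. Yuan & Zhu (2026) exceed it by a factor of order $d$ in subexponential time, and Potukuchi & Zhang (2019) construct covering codes near the sphere-covering bound.

We borrow the squaring of the uncovered fraction from Goblick and Cohen, the use of conditional expectations from Porat and Rothschild, and the Johnson–Elias–Bassalygo argument (see MacWilliams & Sloane, 1977). What is new is one sequence that competes with the true optima of all three criteria at every size from 2 to $2^d$, with sharp constants for the two radii. Fixed-rate estimates do not give this. At small radii, losing one unit of distance can already violate (1), and the ratio $3/2$ forces us to work inside an optimal code of unknown structure.

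## 2. Categorical designs: problem statement and diversity measures

### 2.1. Problem statement and notations

**Setup.** Let $\mathcal X=\{0,1\}^d$, identified with $\mathbb F_2^d$. A design is a set of distinct points of $\mathcal X$. An *ordering* $x_1,\dots,x_{2^d}$ of $\mathcal X$ defines the nested designs $D_n=\{x_1,\dots,x_n\}$. We compare each $D_n$ with the best design of size $n$, which is not subject to any nesting constraint.

**Notations.** Logarithms are in base 2, and implicit constants are absolute unless indicated. We write $|x|$ for the Hamming weight, $d_H$ for the Hamming distance, and $X$ for a uniform point of $\mathcal X$. The ball and the sphere of radius $j$ around $x$ are $B(x,j)$ and $S(x,j)$. We set
$$V(j)=|B(0,j)|,\qquad p_j=2^{-d}V(j),\qquad \rho(n)=\min\{j\ge0: np_j\ge1\},\qquad R_K=\rho(2^K).$$
Thus $R_1=\lfloor d/2\rfloor$, and $R_K=0$ exactly when $K\ge d$. The fraction of $\mathcal X$ that a design $D$ leaves uncovered at radius $j$ is $u_j(D)=\mathbb P(d_H(X,D)>j)$. For a subspace $C$, we write $C^\perp$ for its dual and put $C^v=C+\{0,v\}$.

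### 2.2. Diversity measures

**Definition 2.1. (Diversity measures).** The packing radius, covering radius and average covering of $D$ are
$$\mathtt{PR}(D)=\tfrac12\min_{x\ne y\in D}d_H(x,y),\qquad \mathtt{CR}(D)=\max_{x\in\mathcal X}d_H(x,D),\qquad \mathtt{AC}(D)=\mathbb E\,d_H(X,D).$$

Over designs of size $n$, let $\mathtt{PR}_n^*$ be the maximum of the first, and $\mathtt{CR}_n^*,\mathtt{AC}_n^*$ the minima of the other two. A single point has average covering $d/2$, so we call $d/2-\mathtt{AC}(D)$ the *gain* of $D$.

## 3. Optimal categorical designs: volume bounds and the limits of nesting

This section gives our benchmark and the obstructions that every ordering faces. The proofs are in Appendix B.

### 3.1. Properties of optimal designs

Comparing volumes gives $\mathtt{CR}_n^*\ge\rho(n)$. We use the following standard estimates on this bound.

**Proposition 3.1. (Volume estimates).** *There are absolute constants $c,K_0>0$ such that, for large $d$:*

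*(a) $V(j+1)/V(j)\ge(d-j)/(j+1)$ for $0\le j<d$;*

*(b) $d/2-R_K\le\sqrt{Kd/2}$ for $K\ge1$, and $d/2-R_K\ge c\sqrt{Kd}$ for $K_0\le K\le d$;*

*(c) $R_K-R_{K+1}=O(\sqrt{d/K})$ for $K\ge1$.*

### 3.2. Limits of nested designs

**Proposition 3.2. (Covering constant).** *Let $d=2^m-1\ge7$. Every ordering has a prefix with $2\le n<2^d$ and $\mathtt{CR}(D_n)\ge\frac32\mathtt{CR}_n^*$.*

A guarantee with ratio close to 1 therefore needs rounding or an additive term. The next result shows that it also limits the packing ratio, even when additive errors are allowed.

**Proposition 3.3. (Packing constant).**

*(a) Let $d\ge3$. If an ordering satisfies $\mathtt{CR}(D_n)<2\,\mathtt{CR}_n^*$ for all $n<2^d$, then $\mathtt{PR}(D_n)\le\frac12\mathtt{PR}_n^*$ for some $n$.*

*(b) Fix $\alpha,\beta,\gamma\ge0$. Suppose that for infinitely many $d$ some ordering satisfies $\mathtt{CR}(D_n)\le\beta\,\mathtt{CR}_n^*+\gamma$ and $\mathtt{PR}(D_n)\ge\alpha\,\mathtt{PR}_n^*-\gamma$ for all $n\ge2$. Then $\alpha\le\beta/2$.*

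## 4. Approximate algorithms for the construction of nested designs

We now match these limits. The proofs are in Appendices A and C.

### 4.1. The NLD algorithm with guarantees for all three measures

**Algorithm statement.** The algorithm builds a basis $v_1,\dots,v_d$ of $\mathcal X$ and lists its linear combinations in binary order. The first $2^k$ points thus form $C_k=\mathrm{span}(v_1,\dots,v_k)$. Step $k$ chooses $v_{k+1}$ at distance at least $s_k$ from $C_k$, where
$$\tau=d^{2/3},\qquad s_k=\begin{cases}R_k&\text{if }R_k\le\tau,\\ R_{k+6}&\text{otherwise.}\end{cases}$$
Step $k$ is *ordinary* if $s_k=R_{k+6}$, and *critical* otherwise. It is *guarded* if $2\le R_k\le\tau$ and $R_{k+2}<R_{k+1}=R_k$. Guarded steps are critical.

Let $b_K(w)$ be the mean of $(-1)^{w\cdot y}$ over $y\in B(0,R_K)$. For a subspace $C$, let $W(C)$ count the nonzero $w\in C^\perp$ with $\min(|w|,d-|w|)<d/32$. Define
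$$\chi_K(C)=\sum_{w\in C^\perp\setminus\{0\}}b_K(w)^2,\qquad G_K(C,v)=\sum_{w\in C^\perp}b_K(w)^2(-1)^{w\cdot v},$$
$$\Psi_k(C)=(5/4)^{k-\lceil 3d/4\rceil}\,W(C)+\sum_{K=1}^k(5/4)^{k-K}\chi_K(C).$$

---

**Algorithm 1** Nested Linear Design (NLD)

**Require:** dimension $d$, size $2\le n\le2^d$, threshold $k_0\ge1$

1. Set $M=10^4$ and $v_1=(1,\dots,1)$.
2. For $k=1,2,\dots$, as long as $2^k<n$, put $C=C_k$ and let $v_{k+1}$ be a vector $v$ passing these tests:
   - **(T1)** $d_H(v,C)\ge s_k$.
   - **(T2)** $G_K(C,v)\le M(3/2)^{K-k}$ for all $k<K\le d$.
   - **(T3)** If the step is ordinary, $\Psi_k(C^v)\le\frac34\Psi_k(C)$. If it is guarded, $u_{s_k-1}(C^v)\ge\frac1{320}$.
   - **(T4)** If $k\ge k_0$, then $u_{R_K}(C^v)\le M(11/10)^{k-K}\,u_{R_K}(C)^2$ for all $1\le K\le k$.
3. Return $x_1,\dots,x_n$, where $x_{1+\sum_i a_i2^{i-1}}=\sum_i a_iv_i$ for $a_i\in\{0,1\}$.

---

Test (T1) controls packing. Tests (T2) and (T3) make the uncovered fractions small, and (T4) drives them to zero. Just before $R_k$ decreases, counting alone guarantees almost no vectors passing (T1). A guarded step ensures that a constant fraction will pass, which leaves room for the other tests.

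**Theoretical analysis.** We first show that the tests are compatible.

**Proposition 4.1. (Feasibility).** *For large $d$, any $k_0$ and any earlier choices, some vector passes all tests at each step. Moreover, for an absolute constant $A_1$,*
$$u_{R_K}(C_k)\le A_1(4/5)^{k-K}\qquad(1\le K\le k\le d). \tag{2}$$

The tests do not involve $n$, so the algorithm returns prefixes of one ordering. The following is our main result.

**Theorem 4.2. (Approximation guarantees).** *There is an absolute constant $A$ with the following property. Let $d\ge2$, let $A\sqrt{\log d/d}\le\varepsilon\le1/10$, and run NLD with $k_0=\lceil\varepsilon^2d/16\rceil$. Then, for every $2\le n\le2^d$:*

*(i)* $\ \mathtt{CR}(D_n)\le\lceil(1+\varepsilon)\rho(n)\rceil\le\lceil(1+\varepsilon)\mathtt{CR}_n^*\rceil$;

*(ii)* $\ \mathtt{PR}(D_n)\ge\frac12\max\{\mathtt{PR}_n^*,\ \rho(64n)\}$;

*(iii)* $\ \mathtt{AC}(D_n)\le\mathtt{AC}_n^*+A\sqrt{d/\log n}$, *and*
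$$\frac d2-\mathtt{AC}(D_n)\ \ge\ \max\Big\{\frac45,\ 1-\frac A{\log n}\Big\}\Big(\frac d2-\mathtt{AC}_n^*\Big).$$

*Parts (ii) and (iii) hold for every choice of $k_0$.*

The bound in (i) never exceeds $2\,\mathtt{CR}_n^*$, and it is at most $\frac32\mathtt{CR}_n^*$ unless $\mathtt{CR}_n^*=1$. With the smallest allowed $\varepsilon$, the covering radius is within one unit of the optimum whenever $\mathtt{CR}_n^*\le A^{-1}\sqrt{d/\log d}$. By Propositions 3.2 and 3.3, the ceiling cannot be removed and the constant $1/2$ cannot be increased.

**Theorem 4.3. (Numerical complexity).** *Under the same assumptions:*

*(a) $D_n$ can be computed deterministically in time $\mathrm{poly}(d)\cdot\min\{2^d,\ n^{16/\varepsilon^2}\}$;*

*(b) prefixes of an ordering satisfying (ii) and (iii) can be computed deterministically in time $n\cdot\mathrm{poly}(d)$;*

*(c) a randomized variant runs in expected time $n\cdot\mathrm{poly}(d)$ and always satisfies (ii) and (iii). With probability at least $1-1/d$, it satisfies (i) for all $n$ simultaneously.*

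*Remark 4.4.* **(Small designs).** The Plotkin bound gives $\mathtt{PR}_n^*\le dn/(4(n-1))$. By (ii) and Proposition 3.1(b), the packing ratio therefore tends to 1 when $n\to\infty$ and $\log n=o(d)$.

### 4.2. An ordering with the optimal covering ratio

Any covering ratio below 2 forces some prefix to be a minimum-size code of covering radius one. Such codes are not known in most dimensions. We show that each of them nevertheless contains suitable nested subsets.

**Theorem 4.5. (Optimal covering ratio).** *For all sufficiently large $d$ there is an ordering such that, for every $2\le n\le2^d$,*
$$\mathtt{CR}(D_n)\le\tfrac32\,\mathtt{CR}_n^*\qquad\text{and}\qquad\mathtt{PR}(D_n)\ge\tfrac12\,\mathtt{PR}_n^*-\tfrac32.$$

By Proposition 3.2, $3/2$ is the smallest covering constant valid in all large dimensions. The price of incrementality, which is 2 for general metrics (Kozma, 2026), is thus $3/2$ for large hypercubes.

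## 5. Discussion and Conclusion

For nested designs on large hypercubes, the covering factor 2 of Malherbe et al. (2024) can be lowered to exactly $3/2$. After rounding, it can be lowered to $1+o(1)$ with no loss in the packing guarantee.

The results have limitations. The constants are not optimized, the dimension threshold in our proofs is very large, and we make no empirical claim. The exponent in Theorem 4.3(a) depends on $\varepsilon$. Theorem 4.5 is an existence result, and we do not know whether its additive loss in packing is necessary. Finally, the constant $4/5$ uses a theorem from the preprint of Mulgund (2026), on which nothing else here depends.

## A. Computation of the tests

Throughout Appendices A and C, $d$ exceeds a sufficiently large absolute constant. In Theorem 4.2 this is ensured by taking $A$ large.

**Lemma A.1. (One random generator).** *Let $C$ be a subspace and let $v$ be uniform in $\mathcal X$. Then:*

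*(a) $u_{R_K}(C)\le\chi_K(C)\le2^K$;*

*(b) $G_K(C,v)$ is nonnegative with mean 1, and $\chi_K(C^v)=\frac12(\chi_K(C)+G_K(C,v)-1)$;*

*(c) $\Psi_k(C^v)\le\Psi_k(C)$ and $\mathbb E\,\Psi_k(C^v)=\frac12\Psi_k(C)$;*

*(d) $\mathbb E\,u_j(C^v)=u_j(C)^2$.*

**Proof.** Consider the nonnegative function
$$f(x)=\frac{|C\cap B(x,R_K)|}{|C|\,p_{R_K}}=\sum_{w\in C^\perp}b_K(w)(-1)^{w\cdot x}.$$
It has mean 1 and variance $\chi_K(C)$, and it vanishes at uncovered points. Also $\chi_K(C)\le\chi_K(\{0\})=1/p_{R_K}-1$. This proves (a).

We have $G_K(C,v)=\mathbb E_X f(X)f(X+v)$. The dual of $C^v$ is $\{w\in C^\perp:w\cdot v=0\}$, and each nonzero $w\in C^\perp$ belongs to it with probability $1/2$. These facts give (b) and (c).

If $U$ is the set that $C$ leaves uncovered, then $C^v$ leaves $U\cap(U+v)$ uncovered. Since $X$ and $X+v$ are independent, (d) follows. ∎

**Proposition A.2. (Cost of a step).** *At an ordinary step $k$, at least a fraction $0.3$ of all vectors pass (T1)–(T3), and one of them can be found deterministically in time $2^k\mathrm{poly}(d)$. A given vector can be checked against these three tests within the same time. At any step, all four tests can be evaluated on all cosets of $C_k$ in total time $2^{d-k}\mathrm{poly}(d)$.*

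**Proof.** At an ordinary step, with $C=C_k$, let
$$F(v)=|C\cap B(v,s_k-1)|+\sum_{K=k+1}^d\frac{G_K(C,v)}{M(3/2)^{K-k}}+\frac{4\Psi_k(C^v)}{3\Psi_k(C)},$$
omitting the last term if $\Psi_k(C)=0$. All terms are nonnegative, and $F(v)<1$ implies (T1)–(T3). Since $s_k=R_{k+6}$, the first term has mean below $1/64$. Hence $\mathbb EF\le1/64+2/M+2/3<0.7$, and Markov's inequality gives the first claim.

For any function $g$ of the weight,
$$\sum_{w\in C^\perp}g(|w|)(-1)^{w\cdot v}=\frac1{|C|}\sum_{z\in C}\ \sum_{w\in\mathcal X}g(|w|)(-1)^{w\cdot(v+z)}.$$
The inner sum depends only on $|v+z|$ and is computed from Krawtchouk polynomials in polynomial time. So each term of $F$ has the form $\sum_{z\in C}\varphi(|v+z|)$, for an explicit table $\varphi$ of rationals with $\mathrm{poly}(d)$ bits. Given some bits of $v$, the conditional mean of $F$ is thus a sum of $2^k$ binomial averages. Fixing the bits one at a time without increasing this mean yields $F(v)<1$.

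Every test depends only on the coset $v+C$. Breadth-first search in $\mathcal X/C$ gives all distances to $C$. Walsh–Hadamard transforms of size $2^{d-k}$ then give, for all cosets, the values $G_K(C,v)$ and $\Psi_k(C^v)$ and the autocorrelations $u_j(C^v)$. ∎

## B. Supplementary material for Section 3

**Proof of Proposition 3.1.** For $i\le j$ we have $\binom d{i+1}\ge\frac{d-j}{j+1}\binom di$. Summing over $i$ gives (a).

For $0\le j\le d/2$, the standard binomial tail estimates state that
$$c_1e^{-c_2(d/2-j)^2/d}\le p_j\le e^{-2(d/2-j)^2/d}$$
with absolute $c_1,c_2>0$. Applying the upper estimate to $p_{R_K}\ge2^{-K}$ gives the first part of (b). Applying the lower estimate to $p_{R_K-1}<2^{-K}$ gives the second part for $K_0\le K<d$. The case $K=d$ is immediate.

Part (c) is trivial for $K\ge d$ and follows from (b) for $K<K_0$. Otherwise, (a) and (b) give $p_{j+1}/p_j\ge1+c\sqrt{K/d}$ for $j<R_K$. Since $p_{R_K-1}<2p_{R_{K+1}}$, we obtain $R_K-1-R_{K+1}\le O(\sqrt{d/K})$. ∎

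The next two proofs use the following fact. A Hamming code padded with free coordinates gives, in each length $\ell$, a code of covering radius one and size $2^{\ell-\lfloor\log(\ell+1)\rfloor}$. Covering radii add under Cartesian products.

**Proof of Proposition 3.2.** Let $n=2^{d-m}$, so that $\mathtt{CR}_n^*=1$. The product of radius-one codes of lengths $2^{m-1}-1$ and $2^{m-1}$ has $2^{d-2m+2}<n$ points. Hence $\mathtt{CR}_{n-1}^*\le2$.

If $\mathtt{CR}(D_n)\ge2$, we are done. Otherwise the unit balls around $D_n$ cover $\mathcal X$, and they are disjoint because $n(d+1)=2^d$. Then $\mathtt{CR}(D_{n-1})\ge d_H(x_n,D_{n-1})\ge3$. ∎

**Proof of Proposition 3.3.** Every ordering satisfies
$$2\,\mathtt{PR}(D_{n+1})\le d_H(x_{n+1},D_n)\le\mathtt{CR}(D_n). \tag{3}$$

(a) For $n=2^{d-1}-1$ we have $\mathtt{CR}_n^*=1$. So $\mathtt{CR}(D_n)=1$, and (3) gives $\mathtt{PR}(D_{n+1})\le1/2$. The even-weight vectors show that $\mathtt{PR}_{n+1}^*\ge1$.

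(b) Fix $t$ and take $d$ large. A shortened BCH code provides $n+1=2^{d-t\lceil\log(d+1)\rceil}$ points at mutual distance at least $2t+1$ (MacWilliams & Sloane, 1977). A product of $t+1$ radius-one codes of nearly equal lengths has $O_t(2^d/d^{t+1})\le n$ points, so $\mathtt{CR}_n^*\le t+1$. Now (3) gives $2(\alpha t-\gamma)\le\beta(t+1)+\gamma$. Let $t\to\infty$. ∎

## C. Supplementary material for Section 4

### C.1. Additional results

**Lemma C.1. (Distance targets).** *Let $1\le k<d$. Then $s_k\ge1$, and $\mathtt{PR}_n^*\le s_k$ for all $n>2^k$.*

**Proof.** Put $s=s_k$. Suppose first that $R_k\le\tau$, so $s=R_k\ge1$. Since $np_s>1$, no $n$ balls of radius $s$ are disjoint, which proves the claim.

Now let $R_k>\tau$, so $s=R_{k+6}$. Then $s>\tau-1$. Indeed, otherwise $V(s+1)\ge64V(s)$ by Proposition 3.1(a), which would give $R_k\le s+1\le\tau$.

Suppose that $n>2^k$ points have mutual distances at least $2s+1$. The distances between any three points sum to at most $2d$, so $s\le d/3$. Let $e=s+\lfloor s^2/d\rfloor$. Then $e\le4d/9$ and $e(1-e/d)\le s$.

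Suppose a ball of radius $e$ contains $q\ge1$ of the points. Translate its center to 0, and let $a_i$ count those points whose $i$th coordinate is 1. Since $\sum_i a_i\le qe\le qd/2$, Cauchy–Schwarz gives
$$q(q-1)(2s+1)\le2\sum_i a_i(q-a_i)\le2q^2e(1-e/d)\le2sq^2.$$
Thus $q\le2s+1\le d$, and averaging over the center gives $np_e\le d$. On the other hand, Proposition 3.1(a) and $s>\tau-1$ give
$$p_e\ge(5/4)^{\lfloor s^2/d\rfloor}p_s\ge64d\,p_s\ge d\,2^{-k}.$$
This contradicts $n>2^k$. ∎

**Lemma C.2. (Room for a second generator).** *Let $C$ be a subspace with $W(C)=0$. Let $1\le j\le\tau$ and $|C|p_j\le1/2$. Then at least a fraction $1/320$ of all $v$ satisfy both $d_H(v,C)>j$ and $u_j(C^v)\ge1/320$.*

**Proof.** Let $b(w)$ be the mean of $(-1)^{w\cdot y}$ over $y\in B(0,j)$, and let $w\in C^\perp\setminus\{0\}$. Generate a uniform vector of weight $i\in[1,j]$ by choosing its positions one at a time. Given the earlier positions, the last one falls inside the support of $w$ with probability at least $1/32-\tau/d$. The same bound holds for falling outside. Weight zero has probability at most $1/(d+1)$ in the ball, so
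$$|b(w)|\le\frac{15}{16}+\frac{2\tau}d+\frac1{d+1}\le\frac{19}{20}.$$

Let $Z=C+B(0,j)$ have density $\sigma\le1/2$, and let $U$ be its complement. For uniform $v$, let $T$ be the probability that $X$, $v$ and $X+v$ all lie in $Z$. Bound the indicator of $X+v\in Z$ by $|C\cap B(X+v,j)|$. With $\widehat{1_Z}(w)=\mathbb E\,1_Z(X)(-1)^{w\cdot X}$, Fourier expansion and Parseval's identity give
$$T\le|C|p_j\sum_{w\in C^\perp}\widehat{1_Z}(w)^2\,b(w)\le\frac12\Big(\sigma^2+\frac{19}{20}\sigma(1-\sigma)\Big)\le\frac{39}{160}.$$
The three points are pairwise independent. By inclusion–exclusion, they all lie in $U$ with probability
$$\mathbb E\big[1_U(v)\,u_j(C^v)\big]=1-3\sigma+3\sigma^2-T\ge\frac14-\frac{39}{160}=\frac1{160}.$$
A random variable in $[0,1]$ with mean at least $1/160$ is at least $1/320$ with probability at least $1/320$. ∎

**Lemma C.3. (Subcodes of an optimal covering).** *Let $H$ be a minimum-size design of covering radius one, and let $R\in\{2,3\}$. There is $Q_R\subseteq H$ with $\mathtt{CR}(Q_R)\le R+1$ and $|Q_R|\le(2/3+o(1))/p_R$ as $d\to\infty$.*

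**Proof.** Kabatyanskii & Panchenko (1988) proved that $|H|=(1+o(1))2^d/d$. Let $\pi(x)$ be a nearest point of $H$ to $x$. Call $x$ *rich* if $|H\cap B(x,R+1)|\ge d^{R-1/2}$, and *poor* otherwise.

Select each point of $H$ independently with probability $d^{3/4-R}$. A rich point has no selected point within distance $R+1$ with probability at most $\exp(-d^{1/4})$. Add $\pi(x)$ for every rich $x$ missed in this way. Taking expectations shows that $o(2^d/d^R)$ points of $H$ cover all rich points with radius $R+1$.

Let $E$ be a maximal set of poor points with mutual distances at least $R+1$. Then $\pi(E)$ covers all poor points with radius $R+1$. It remains to bound $|E|$.

Let $x$ be poor. Each point of $H$ at distance $R$ or $R+1$ from $x$ is within distance one of at most $R+1$ points of $S(x,R)$. Since $H$ has covering radius one,
$$\text{all but }O(d^{R-1/2})\text{ points of }S(x,R)\text{ have a neighbor in }H\cap S(x,R-1). \tag{4}$$

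*Case $R=2$.* If $q$ neighbors of $x$ lie outside $H$, then (4) gives $\binom q2=O(d^{3/2})$. So $x$ has $(1-o(1))d$ neighbors in $H$. The points of $E$ have disjoint neighborhoods, and therefore
$$|E|\le(1+o(1))|H|/d=(1/2+o(1))/p_2.$$

*Case $R=3$.* Let $e_1,\dots,e_d$ be the unit vectors. Define a graph $\Gamma_x$ on $\{1,\dots,d\}$ by joining $a$ and $b$ when $x+e_a+e_b\in H$. By (4), its complement has $O(d^{5/2})$ triangles. A graph with $d$ vertices and $q$ edges has at least $q(4q-d^2)/(3d)$ triangles (Nordhaus & Stewart, 1963). So the complement has at most $(1/4+o(1))d^2$ edges, and $\Gamma_x$ has at least $(1/4-o(1))d^2$.

Let $H_x\subseteq H\cap S(x,2)$ correspond to the edges of $\Gamma_x$ whose endpoints both have degree at least $d^{3/4}$. This discards at most $d^{7/4}$ edges, so $|H_x|\ge(1/4-o(1))d^2$.

Fix $x\in E$, and suppose that $y\in H_x\cap H_{x'}$ for another $x'\in E$. Write $y=x'+e_a+e_b$ and put $z=x'+e_a$. The point $z$ is adjacent to both $y$ and $x'$, and $d_H(x,x')\ge4$, so $z\in S(x,3)$. It has at least $d^{3/4}$ neighbors in $H$, of which all but at most three lie in $S(x,4)$.

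Now $|H\cap S(x,4)|<d^{5/2}$, and each point of $S(x,4)$ has four neighbors in $S(x,3)$. So there are $O(d^{7/4})$ possible points $z$, over all choices of $x'$. Each has three neighbors in $S(x,2)$, so there are $O(d^{7/4})$ possible points $y$.

Thus each $x\in E$ has at least $(1/4-o(1))d^2$ points of $H_x$ that belong to no other $H_{x'}$ with $x'\in E$. It follows that
$$|E|\le(4+o(1))|H|/d^2=(2/3+o(1))/p_3.\qquad∎$$

### C.2. Proofs of the results

**Proof of Proposition 4.1.** For $1\le R\le\tau$, the indices $k$ with $R_k=R$ form an interval with at least $\lfloor\log(V(R)/V(R-1))\rfloor\ge40$ elements. The critical steps are the last six indices of each such interval. Hence any 40 consecutive steps include at most six critical ones. Every critical step satisfies $d-k\le\tau\log(d+1)\le d/10$.

*The potential stays bounded.* Assume that $C_1,\dots,C_k$ have been constructed. For $i<K\le k$, test (T2) and Lemma A.1(b) give
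$$\chi_K(C_{i+1})\le\tfrac12\chi_K(C_i)+\tfrac M2(3/2)^{K-i}.$$
Starting from $\chi_K(C_1)\le2^K$, we obtain $\chi_K(C_K)\le2+M\sum_{\ell\ge1}(3/4)^\ell=2+3M$.

Put $\psi_i=\Psi_i(C_i)$. The binary entropy of $1/32$ is below $0.21$, while $\frac34\log\frac54>0.24$. Hence $\psi_1\le3$. For $i<k$,
$$\psi_{i+1}=\tfrac54\Psi_i(C_{i+1})+\chi_{i+1}(C_{i+1})\le\theta_i\psi_i+2+3M,$$
where $\theta_i=15/16$ at ordinary steps and $\theta_i=5/4$ at critical steps. Any 40 consecutive factors have product at most $(5/4)^6(15/16)^{34}<1/2$. Therefore $\psi_k\le A_1$ for an absolute constant $A_1$.

Together with Lemma A.1(a), this proves (2) for $C_k$. It also gives $W(C_k)\le A_1(4/5)^{k-\lceil3d/4\rceil}$, so $W(C_k)=0$ when $k\ge0.9d$.

*The next step is possible.* Let $k<d$ and let $v$ be uniform. By Lemma A.1 and Markov's inequality, (T2) fails with probability at most $2/M$ and (T4) with probability at most $11/M$. Ordinary steps are then settled by Proposition A.2.

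Since $13/M<1/320$, at a critical step it suffices to show that (T1) and (T3) hold together with probability at least $1/320$. Here $s_k=R_k$, and (T3) is vacuous unless the step is guarded. Put $j=R_k-1$.

- If $j=0$, then (T1) says $v\notin C_k$, which has probability at least $1/2$.
- If $j\ge1$ and $R_{k+1}=R_k$, then $2^kp_j<1/2$, so (T1) holds with probability above $1/2$. If the step is guarded, we apply Lemma C.2 instead, using $W(C_k)=0$.
- If $j\ge1$ and $R_{k+1}<R_k$, then step $k$ is not guarded but step $k-1$ was. So (T1) holds with probability $u_j(C_k)\ge1/320$.

This completes the induction. ∎

**Lemma C.4. (Complete covering).** *There is an absolute constant $\ell_0$ with the following property. Let $1\le K<d$, $h=\lceil\log(d-K)\rceil$ and $K+\ell_0+h\le k\le d$. If the inequality in (T4) with index $K$ holds at steps $k-h,\dots,k-1$, then $\mathtt{CR}(C_k)\le R_K$.*

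**Proof.** Put $y_i=M(11/10)^{i-K+1}u_{R_K}(C_i)$. By (2), $y_{k-h}\le1.1MA_1(0.88)^{\ell_0}$, which is at most $1/2$ for a suitable $\ell_0$. The assumed inequalities say that $y_{i+1}\le y_i^2$. Hence
$$u_{R_K}(C_k)\le y_k\le2^{-2^h}\le2^{K-d}<2^{k-d}.$$
The uncovered set is a union of cosets of $C_k$, each of density $2^{k-d}$. It is therefore empty. ∎

**Proof of Theorem 4.2.**

*Covering radius.* The case $n=2^d$ is trivial, so let $2^k\le n<2^{k+1}$ with $1\le k<d$. Put
$$t=\rho(n),\quad m=\lceil\varepsilon t\rceil,\quad R=t+m,\quad\kappa=\lceil\varepsilon^2d/16\rceil,\quad L=\lceil32\log d\rceil.$$
Then $t\ge\max\{1,R_{k+1}\}$ and $V(t)>2^{d-k-1}$. Since $C_k\subseteq D_n$, it suffices to prove $\mathtt{CR}(C_k)\le R$.

*Case 1: $k\le\kappa+L$.* For large $A$ we have $k+1\le\varepsilon^2d/8$. Proposition 3.1(b) gives $t\ge(1-\varepsilon/2)d/2$. Hence $R\ge(1+\varepsilon)t\ge d/2\ge\mathtt{CR}(C_1)\ge\mathtt{CR}(C_k)$.

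*Case 2: $k>\kappa+L$ and $t>\tau/2$.* Lemma C.4 with $K=k-L$ gives $\mathtt{CR}(C_k)\le R_{k-L}$. If $t>d/4$, then Proposition 3.1(c) gives, for large $A$,
$$R_{k-L}-t\le R_{k-L}-R_{k+1}=O\Big(\sum_{i=1}^{L+1}\sqrt{d/i}\Big)=O(\sqrt{d\log d})\le\varepsilon t.$$
If $t\le d/4$, then $R\le d/3$ and $m\ge\varepsilon\tau/2\ge L+1$. Proposition 3.1(a) gives $V(R)\ge2^mV(t)\ge2^{d-k+L}$. In both situations $R_{k-L}\le R$.

*Case 3: $k>\kappa+L$ and $t\le\tau/2$.* Here $R\le2t\le\tau$. Let $K=d-\lfloor\log V(R)\rfloor$. Then $0.9d\le K<d$, $R_K\le R$ and
$$k-K>\log\big(V(R)/V(t)\big)-2.$$
Test (T4) is enforced at all steps from $K$ on. So Lemma C.4 applies as soon as
$$V(R)/V(t)\ge2^{\ell_0+3}\log V(R). \tag{5}$$
By Proposition 3.1(a), the left side is at least $(d/2R)^m$. If $m\ge4$, this is at least $d^{4/3}/16$, and (5) follows from $\log V(R)\le d$. If $m\le3$, then $R\le6/\varepsilon$. Using $\log V(R)\le2R\log d$, we get
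$$\frac{V(R)/V(t)}{\log V(R)}\ge\frac d{4R^2\log d}\ge\frac{A^2}{144}.$$
So (5) holds for large $A$. This proves (i).

*Packing radius.* Let $2^k<n\le2^{k+1}$ with $k\ge0$. The difference of two points of $D_n$ either equals $v_1$, which has weight $d$, or lies in $v_{i+1}+C_i$ for some $1\le i\le k$. In the second case its weight is at least $s_i$, by (T1). Lemma C.1 gives $s_i\ge\mathtt{PR}_n^*$, and by definition $s_i\ge R_{i+6}\ge\rho(64n)$. This proves (ii).

*Average covering.* Let $2^k\le n<2^{k+1}$. We use $\mathtt{AC}(D)=\sum_{j\ge0}u_j(D)$. Since $u_j(C_k)=0$ for $j\ge R_1$, inequality (2) and Proposition 3.1(c) give
$$\mathtt{AC}(D_n)\le R_k+A_1\sum_{K=2}^k(R_{K-1}-R_K)(4/5)^{k-K}\le R_k+O(\sqrt{d/k}).$$
Every design of size $n$ has $u_j\ge1-np_j$, and $p_j<2^{-K}$ for $j<R_K$. Summing over $j<R_k$ gives
$$\mathtt{AC}_n^*\ge R_k-\sum_{K\ge k}(R_K-R_{K+1})2^{k+1-K}\ge R_k-O(\sqrt{d/k}).$$
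These two estimates prove the additive bound.

By the first estimate and Proposition 3.1(b), the optimal gain is at least $\frac c2\sqrt{kd}$ once $k$ exceeds an absolute constant. The ratio of gains is therefore at least $1-A_2/\log n$ for an absolute $A_2$. Enlarging $A_2$ covers the smaller $k$, because gains are nonnegative.

It remains to prove the ratio $4/5$ for the finitely many $n<2^{5A_2}$. For two points at distance $\delta$, the gain is half the expected absolute value of a sum of $\delta$ independent signs. This is nondecreasing in $\delta$, so the antipodal pair $D_2$ is optimal.

Fix $n\ge3$, and let $\mu_n$ be the expected maximum of $n$ independent standard Gaussians. We use two facts about a centered Gaussian vector $\xi\in\mathbb R^n$ with unit variances:

- if its off-diagonal covariances are nonpositive, then $\mathbb E\max_i\xi_i\ge\mu_n$ (Slepian, 1962);
- in all cases, $\mathbb E\max_i\xi_i\le\sqrt{n/(n-1)}\,\mu_n$ (Mulgund, 2026, Corollary 2.7).

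The gain of a design $\{z_1,\dots,z_n\}$ is $\frac{\sqrt d}2\mathbb E\max_iY_i$, where $Y_i=(d-2d_H(X,z_i))/\sqrt d$. The covariances are $\mathbb EY_iY_j=1-2d_H(z_i,z_j)/d$. For the design $D_n$, those with $i\ne j$ are at most $1-2\rho(64n)/d=o(1)$ by (ii).

Suppose the ratio were below $4/5$ along a sequence $d\to\infty$. Pass to a subsequence on which the covariance matrices of $D_n$ and of an optimal design both converge. By the multivariate central limit theorem, both vectors $Y$ have Gaussian limits. Their expected maxima converge as well, since $\mathbb E\max_iY_i^2\le n$. The two facts show that the limiting ratio is at least $\sqrt{(n-1)/n}\ge\sqrt{2/3}>4/5$, a contradiction. This proves (iii) for large $d$.

The proofs of (ii) and (iii) did not use (T4), so they hold for every $k_0$. ∎

**Proof of Theorem 4.3.** Step $k$ is run only when $2^k<n$, and all steps with $k<d/2$ are ordinary. We use the first method of Proposition A.2 for $k<k_0$ and the second for $k\ge k_0$.

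(a) The total time is at most $2^d\mathrm{poly}(d)$. If $n\le2^{k_0}$, it is $n\cdot\mathrm{poly}(d)$. Otherwise $2^d\le n^{16/\varepsilon^2}$.

(b) Take $k_0=\lceil d/2\rceil$. Then every step costs at most $2^k\mathrm{poly}(d)$.

(c) Again take $k_0=\lceil d/2\rceil$. At each earlier step, draw uniform vectors until one passes (T1)–(T3). By Proposition A.2, this takes $O(1)$ trials in expectation.

Given the past, the vector accepted at such a step $i$ violates the inequality in (T4) with index $K$ with probability at most $(10/11)^{i-K}/(0.3M)$. When $i-K\ge30\log d$, this is at most $d^{-4}$. So with probability at least $1-1/d$, the inequality holds for all pairs $(i,K)$ with $i-K\ge30\log d$.

On this event the proof of (i) goes through with the same $\kappa$. Case 1 does not use (T4). Case 2 uses only pairs with $i-K\ge L-\lceil\log d\rceil\ge30\log d$. Case 3 uses only steps $i\ge0.9d$, at which (T4) is enforced. ∎

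**Proof of Theorem 4.5.** Let $x_1,x_2,\dots$ be the ordering of Theorem 4.2 with $\varepsilon=1/10$. Take $H,\pi,Q_2,Q_3$ from Lemma C.3 and its proof, and let $N=\lceil1/p_4\rceil$. For large $d$ we have $\rho(N)=\rho(64N)=4$. By (ii), the points $x_1,\dots,x_N$ are at mutual distance at least 4, so their images under $\pi$ are distinct.

List $\pi(x_1),\dots,\pi(x_N)$, then $Q_3$, then $Q_2$, then $H$, then $\mathcal X$, skipping repetitions. Let $D_n'$ be the prefixes of this ordering. Its first $|H|$ points form $H$.

Let $n\le N$ and $t=\rho(n)\ge4$. Each point has moved by at most one, so
$$\mathtt{CR}(D_n')\le\lceil1.1t\rceil+1\le\tfrac32t\le\tfrac32\mathtt{CR}_n^*,\qquad\mathtt{PR}(D_n')\ge\tfrac12\mathtt{PR}_n^*-1.$$

Now let $n>N$. Then $np_4>1$, so $\mathtt{PR}_n^*\le4$, and the packing bound follows from $\mathtt{PR}(D_n')\ge1/2$. For the covering bound, put $R=\mathtt{CR}_n^*$.

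- If $R\ge4$, then $\mathtt{CR}(D_n')\le\mathtt{CR}(D_N')\le6\le\frac32R$.
- If $R\in\{2,3\}$, then $n\ge1/p_R$. Only $o(1/p_R)$ points are listed before the block $Q_R$, so $Q_R\subseteq D_n'$ by the size bound of Lemma C.3. Hence $\mathtt{CR}(D_n')\le R+1\le\frac32R$.
- If $R=1$, then $n\ge|H|$, so $H\subseteq D_n'$ and $\mathtt{CR}(D_n')=1$.
- If $R=0$, then $D_n'=\mathcal X$. ∎
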